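# Hiding your stride: Which strides does a generative CNN need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong and Lucey showed that stride can be removed from a CNN once the signal is reshaped into channels. The reshape, however, still singles out a grid. We ask whether this grid is needed when a network generates a distribution that has no preferred grid. We show that it can be, and determine when. In any dimension, a stationary distribution with a standard gluing property can be matched exactly on windows of each size at stride $s$ if and only if it contains arbitrarily large patches of period $s$. For signals, we characterize the local statistics that stride $s$ can realize while the entire output law stays shift invariant. Stride $t$ can replace stride $s$ for all stationary laws only if $s$ divides $t$. For images, the worst-case error caused by a wrong stride is $\Theta(r^{-2})$ at receptive radius $r$, whatever the width and depth. Our main tool is an explicit Markov chain, which also answers a question of Holroyd, Hutchcroft and Levy.

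## 1. Introduction

Convolutional generators, from texture networks to the U-Nets of diffusion models, usually pass through coarse feature maps. Kong and Lucey [1] asked whether stride is necessary in a CNN. They proved that an all-convolutional network can be rewritten with unit strides after each $s\times s$ block of its input is reshaped into one pixel with more channels. This reshape is itself a stride, because it treats one grid of spacing $s$ differently from its translates. Their theorem thus leaves open whether the grid is needed.

Two cases are easy. If the target has a preferred grid, the network needs one. If the network computes a map that commutes with all shifts, the rule used at one pixel serves at every pixel. Generative networks lie between these cases. They map noise to images, and only the *distribution* of the images has to be shift invariant. Can such a distribution require stride?

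The answer is **yes**, as a toy example shows. Put a bit on each edge of the square grid, and demand an odd sum around every unit square. A stride-two network can start with ones on the vertical edges of every other column. It then tosses a coin at each vertex and, on heads, flips the four incident edges. The result is uniform over all solutions, so no test can tell which columns were used.

A stride-free network cannot do this. If it could, it would also work on an $n\times n$ torus with $n$ large and odd. There the sums over all squares count each edge twice, yet they would total $n^2$, which is odd.

**Contributions:**

- We determine, in every dimension, which strides can reproduce the patches of a stationary distribution with the gluing property (Theorem 1).
- For signals, we determine which strides can do so with an exactly stationary output. They are the lengths of the closed walks in a finite graph, and a finite threshold network suffices (Theorem 2).
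- We find the price of a wrong stride. It decays like an inverse tower function for signals and, in the worst case, like $r^{-2}$ for images (Theorem 3). It follows that strides are ordered by divisibility (Corollary 2).

## 2. Related Work

Stride is usually discussed as a source of artifacts, such as checkerboards [2] and aliasing [3]. Lu *et al.* [4] study which generator layers preserve stationarity. Najafgholizadeh and Afsharchi [5] study local generators, and note that reading the position removes an obstruction to coloring, in their example at the cost of a fixed layout. We ask when position can be used without leaving any trace in the output law.

In probability, a stride-free generator is called a *block factor*. A block factor cannot properly color the integers. Holroyd, Schramm and Wilson [6], building on work of Linial and Naor, give tower-function bounds for this obstruction and extend it to general local constraints. The necessity halves of Theorems 1 and 2 are this known obstruction, applied after reshaping.

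Holroyd and Liggett [7] nevertheless constructed stationary colorings in which distant sites are independent. They deduced that such processes exist under all nondegenerate local constraints on $\mathbb Z$. Holroyd, Hutchcroft and Levy [8] gave colorings that can be sampled with an unbounded radius having exponential tails. They also asked for a Markov chain on a compact space that always moves at least a fixed distance and mixes perfectly in finitely many steps. Lemma 3 constructs one. More recently, Flin, Li and Suomela [9] found another finitely dependent coloring, and Chandgotia and Thorat [10] studied such processes on subshifts. Theorem 2 goes beyond existence: it prescribes the statistics, uses a bounded radius, and identifies all the strides that work.

We borrow several ideas. The markers in Section 5 are Krieger's [11], used as in Boyle's periodic-point criterion for factor maps [12]. Writing an operator as a sum of square-zero operators goes back to Pearcy and Topping [13]. Our random cells follow [14], and filling the gaps between independent regions by conditional sampling appears in [15]. The toy example is a uniform magnetic flux on a lattice [16]. Testing a local rule on a torus is standard in distributed computing [17].

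## 3. Prerequisite: CNN as Local Generator

Outputs are indexed by $\mathbb Z^d$ and take values in a finite alphabet $A$. Distances are in the maximum norm, and $B(v,r)$ is the ball of radius $r$ around $v$. A *window of size $w$* is a translate of $\{1,\dots,w\}^d$. We write $\operatorname{tower}(x)$ for the exponential iterated $\lfloor x\rfloor$ times, starting at $1$.

**Definition 1 (Generator).** Let $(U_v)_{v\in\mathbb Z^d}$ be independent and uniform on $[0,1]^c$, for some number $c$ of noise channels. A *generator of stride $s$ and radius $r\ge1$* outputs
$$X_v=f_{v\bmod s}\big((U_{v+u})_{u\in B(0,r)}\big),$$
where the $s^d$ rules $f_j$ are measurable. It is *stride-free* if $s=1$. It is *seamless* if the law of $X$ is stationary, that is, invariant under all shifts.

Away from the image boundary, this covers any finite composition of ordinary, strided and transposed convolutions, local pooling, skip connections and pointwise nonlinearities, followed by quantization. One takes $s$ to be a common multiple of the spacings of the feature maps. Global operations and globally shared random variables are excluded. In particular, the network cannot shift its whole output by a random offset.

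We call a generator *finite* if its rules use a bounded number of affine operations, comparisons and look-ups in finite tables. Each rule is then constant on the faces of a finite hyperplane arrangement. It is therefore computed by a finite CNN with threshold units, in which a transposed convolution of a constant supplies $v\bmod s$.

**Definition 2 (Targets).** Let $\mu$ be a stationary law. Its *$w$-statistic* $\mu_w$ is its marginal on a window of size $w$. A pattern on a finite set is *possible* if it has positive probability. The law is *$k$-dependent* if its restrictions to any two sets at distance more than $k$ are independent. It is *gluing* if, for some $k$, any two possible patterns at distance more than $k$ are jointly possible.

Gluing is also known as strong irreducibility of the support. Every $k$-dependent law is gluing, and the output of a generator of radius $r$ is $2r$-dependent. The first property below is immediate from the definitions.

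**Property 1.** Reshaping blocks of side $s$ into pixels, as in [1], identifies stride-$s$ generators with stride-free generators over the alphabet $A^{s^d}$. Independent seamless stride-$s$ generators, followed by a stride-free local rule with fresh noise, form a seamless stride-$s$ generator.

**Property 2 (Unavoidable repetition).**

(a) The output of a stride-free generator is constant on any given window with positive probability.

(b) For $d=1$, a generator of stride $t$ and radius $r$ satisfies
$$\Pr\big[(X_1,\dots,X_w)=(X_{t+1},\dots,X_{t+w})\big]\ge 1/\operatorname{tower}(Cr),$$
where $C$ depends only on $t$, $w$ and $|A|$.

*Proof.* (a) List the $n$ arguments of the rule $f$ in lexicographic order. Suppose the window reads $M$ noise vectors in total. Take independent noise vectors $V_1,\dots,V_N$, and color each set $\{i_1<\dots<i_n\}$ by $f(V_{i_1},\dots,V_{i_n})$. For large $N$, Ramsey's theorem always gives an $M$-set whose $n$-subsets share one color. Some fixed $M$-set therefore does so with positive probability. Placing its vectors on the $M$ sites in lexicographic order proves the claim.

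(b) Proposition 5 of [6] states that, for i.i.d. $V_i$ and any measurable $g$ with $q$ values,
$$\Pr[g(V_1,\dots,V_n)=g(V_2,\dots,V_{n+1})]\ge 1/h,$$
where $h$ is obtained from $4q$ by applying $x\mapsto2^x$ a total of $n-1$ times. Apply this to blocks of $t$ noise vectors, with $q=|A|^w$ and $n\le 2r+w$. ∎

**Property 3 (Random cells).** Give the sites independent uniform labels. Let the *center* of $v$ be the site with the least label in $B(v,L)$, and let a *cell* consist of the sites with a given center. For $j=1,2$, a window $Q$ of size $b$ meets more than $j$ cells with probability at most $(db/L)^j$.

*Proof.* We may assume $b\le L$. Let $I$ and $J$ be the intersection and the union of the balls $B(v,L)$ for $v\in Q$. Then
$$\frac{|I|}{|J|}=\Big(\frac{2L+2-b}{2L+b}\Big)^d\ge1-\frac{db}{L}.$$
The center of each $v\in Q$ has a label no larger than the least label in $I$, and equality holds for at most one center. If there are $j+1$ centers, the $j$ least labels of $J$ thus lie outside $I$. This has probability at most $(1-|I|/|J|)^j$. ∎

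## 4. Matching Patches with a Given Stride

By Properties 1 and 2, a generator of stride $s$ must occasionally produce patches of period $s$. We now show that this is the only restriction.

**Theorem 1.** *Let $\mu$ be a stationary gluing law on $A^{\mathbb Z^d}$, and let $s\ge1$. The following are equivalent.*

1. *For each $w$, some generator of stride $s$ has exactly the law $\mu_w$ on every window of size $w$.*
2. *There are possible patterns on arbitrarily large windows that have period $s$ in each coordinate.*

*The generators in the first statement can be taken finite.*

*Proof.* Reshape blocks of side $s$ into pixels. The reshaped law is stationary and gluing, and aligned patches of period $s$ become constant patches. Property 2(a) shows that the first statement implies the second.

Conversely, suppose the second holds. Since the reshaped alphabet is finite, a single letter fills possible patches of all sizes. The generator that outputs this letter everywhere shows only possible patterns. Lemma 1 below, used at stride one, turns it into a finite stride-free generator with the $w$-statistic of the reshaped law. Every window of size $w$ in the original grid lies within a window of size $w$ in the coarse grid. Reshaping back gives the first statement. ∎

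The case $s=1$ answers the question of [1] for these targets. *Stride can be dispensed with, at every patch size, exactly when arbitrarily large flat regions are possible.*

**Lemma 1.** *Let $\mu$ be stationary and gluing. Suppose that the output $Y$ of a finite seamless generator of stride $s$ almost surely shows only patterns that are possible under $\mu$. Then, for each $w$, some finite seamless generator of stride $s$ has $w$-statistic $\mu_w$.*

*Proof.* We implant large samples of $\mu$ into $Y$, and then cancel the remaining error.

**Moves.** A *move* is a pair $(b,b')$ of possible patterns on a common cube, such that every window of size $w$ containing a site where they differ lies inside the cube. Its *effect* is the vector of counts of size-$w$ patterns in $b'$, minus the same vector for $b$. Let $V$ be the linear span of all effects.

Fix moves $(b_j,b_j')$, $1\le j\le n$, whose effects $e_j$ consist of a basis of $V$ and its negatives. Let $W\ge w$ bound the sides of their cubes, and let $\beta>0$ be a lower bound for the probabilities $\mu(b_j)$.

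**Implanting.** Let $k$ be the gluing distance. Form the cells of Property 3 with fresh noise. For a cell $C$ with center $c$, put
$$Q=B(c,L),\qquad C^\circ=\{v:B(v,k+w)\subseteq C\},$$
and let $C'$ be the $k$-neighborhood of $C^\circ$. Note that $C\subseteq Q$.

Draw a pattern on $C^\circ$ from $\mu$. By gluing, it extends to a possible pattern $b_C$ on $Q$ that agrees with $Y$ outside $C'$. Choose this extension from a fixed table, and output $b_C$ on $C$. Doing so in every cell defines a finite seamless generator $X$ of stride $s$.

A window of size $w$ that meets $C'$ lies in $C$. Hence $(Y|_Q,b_C)$ is a move, and no such window is altered by two cells. By stationarity, the $w$-statistic of $X$ minus that of $Y$ is the expected effect of the move centered at the origin, counted as zero if there is none. This difference lies in $V$.

Given the cells, a window inside some $C^\circ$ has the law prescribed by $\mu$. By Property 3, the $W$-statistic of $X$ is therefore within
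$$\varepsilon_L=d(W+2k+2w)/L$$
of $\mu_W$ in total variation. Let $L\to\infty$. Since $V$ is closed, $\mu_w$ minus the $w$-statistic of $Y$ also lies in $V$. Thus, for every $L$, the error in the $w$-statistic of $X$ is a vector of $V$, and it tends to zero with $\varepsilon_L$. If $V=0$, we are done.

**Correcting.** Draw fresh labels, and call $v$ *active* if its label is the least in $B(v,W)$. This has probability $\rho=(2W+1)^{-d}$. The cubes $v+\{1,\dots,W\}^d$ of active sites are disjoint.

Each active site independently picks $j$ with probability $\lambda_j\in[0,1/n]$, and otherwise does nothing. If it picks $j$ and $X$ shows $b_j$ in the first corner of its cube, it overwrites $b_j$ by $b_j'$. The $w$-statistic changes by exactly
$$\rho\sum_j\lambda_j\pi_je_j,$$
where $\pi_j\ge\beta-\varepsilon_L$ is the probability of $b_j$ under $X$.

Once $\varepsilon_L\le\beta/2$, these changes cover a ball around zero in $V$ whose radius does not depend on $L$. For large $L$, the $\lambda_j$ can therefore be chosen to cancel the error. ∎

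## 5. Hiding Stride from the Output

The generators of Theorem 1 may reveal their grid on windows larger than $w$. To see why this is hard to avoid, consider coloring $\mathbb Z$ so that neighbors differ. Stride two gives the solution $1212\dots$, but this displays the parity of each site. Stride one gives no solution at all. A seamless generator must use parity in an essential way and still conceal it completely. We show that in one dimension this never costs anything in expressive power.

Let $w\ge2$, and let $\nu$ be the $w$-statistic of a stationary law on $A^{\mathbb Z}$. Its *pattern graph* $\Gamma$ has an edge from $a_1\dots a_{w-1}$ to $a_2\dots a_w$ whenever $\nu(a_1\dots a_w)>0$. Its vertices are the endpoints of these edges. It is *primitive* if, for some $m\ge1$, there are walks of every length at least $m$ from any vertex to any vertex.

**Theorem 2.** *A seamless generator of stride $s$ with $w$-statistic $\nu$ exists if and only if $\Gamma$ is primitive and has a closed walk of length $s$. The generator can be taken finite.*

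*Proof.* **Necessity.** The output is almost surely a walk in $\Gamma$. Distant windows are independent, so any two vertices occur at any sufficiently large prescribed distance. Thus $\Gamma$ is primitive. Property 2(b) gives a closed walk of length $s$.

**Reduction.** For sufficiency, let $\mu$ be the stationary Markov chain on $\Gamma$ with edge frequencies $\nu$, read through the first letter of each vertex. Then $\mu_w=\nu$, and every finite walk is possible. The law $\mu$ is gluing, since one can switch between any two walks across a gap of length at least $m$. By Lemma 1, it suffices to construct a finite seamless generator of stride $s$ whose output is some walk in $\Gamma$.

For each $1\le j\le m$ not divisible by $s$, Lemma 2 below gives a finite seamless generator whose outputs at distance $j$ always differ. Let $Y$ be the tuple of independent copies of these generators, or a constant if there are none. Then, almost surely,
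$$Y_i=Y_{i+j}\ \text{ and }\ 1\le j\le m\quad\Longrightarrow\quad s\mid j. \tag{1}$$
All the remaining steps are stride-free rules of bounded radius applied to $Y$.

**Markers.** Let $b_i$ be the word that $Y$ shows on $[i-m^2,i+m^2]$. List the finitely many words of this length that have no period $j\le m$, and go through them in order. At the word $b$, place a marker at every $i$ with $b_i=b$ that has no earlier marker within distance $m$.

Two occurrences of $b$ at distance $j\le m$ would give $b$ the period $j$. Hence markers are more than $m$ apart. Call a site *free* if it has no marker within distance $m$. By construction, $b_i$ has a period at most $m$ whenever $i$ is free.

**Phases.** Two bi-infinite sequences with periods at most $m$ have a common period at most $m^2$. They are therefore equal if they agree on $m^2$ consecutive sites. So, for a free site $i$, the word $b_i$ extends in place to a unique bi-infinite sequence $z$ with a period at most $m$. Adjacent free sites give the same $z$.

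The least period $q$ of $z$ is a multiple of $s$, by (1). The positions $o$ at which $z_o\dots z_{o+q-1}$ is lexicographically least form one residue class modulo $q$. Thus $\varphi_i=(i-o)\bmod s$ is well defined and depends only on $b_i$. Adjacent free sites satisfy $\varphi_{i+1}=\varphi_i+1$.

**Filling.** Let $(\gamma_j)_{j\in\mathbb Z/s}$ be the vertices of a closed walk of length $s$. Assign $\gamma_0$ to each marker and $\gamma_{\varphi_i}$ to each free site $i$. Every site is assigned or lies within distance $m$ of an assigned site. Consider two consecutive assigned sites.

- If both are free, every site between them would be free too. So they are adjacent, and their vertices are joined by an edge.
- If exactly one is a marker, their distance is $m+1$.
- If both are markers, their distance lies between $m+1$ and $2m+1$.

In the last two cases, primitivity gives a connecting walk of the required length, which we read from a fixed table. The result is a walk in $\Gamma$. Its generator is finite, and it is seamless by Property 1. ∎

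The same tools hide the stride for a broad class of images, including proper colorings with at least $2d+1$ colors.

**Corollary 1.** *Suppose that the support of a stationary law $\mu$ on $A^{\mathbb Z^d}$ is defined by constraints on pairs of axis neighbors. Suppose also that any values at the $2d$ neighbors of a pixel leave a legal value for that pixel. Then, for every $s\ge2$ and every $w$, some finite seamless generator of stride $s$ has $w$-statistic $\mu_w$.*

*Proof.* Legal partial patterns extend one pixel at a time, so $\mu$ is gluing. Run Lemma 2 with $j=1$ independently on every axis-parallel line. The $d$ colors at each pixel form a seamless proper coloring of $\mathbb Z^d$. Go through its color classes in order, giving each pixel the first letter compatible with its filled neighbors. Then apply Lemma 1. ∎

**Lemma 2.** *If $s$ does not divide $j\ge1$, some finite seamless generator of stride $s$ on $\mathbb Z$ satisfies $X_i\ne X_{i+j}$ almost surely for all $i$.*

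*Proof.* Use the density $p$ and the coloring $\kappa$ of Lemma 3 below. Adding $j$ splits $\mathbb Z/s$ into cycles of length $n=s/\gcd(s,j)\ge2$. Choose one residue in each cycle, and call the integers with these residues *anchors*. In each progression $i+j\mathbb Z$, every $n$-th term is an anchor.

Give the anchors independent uniform states. Between consecutive anchors of a progression, with states $a_0$ and $a_n$, draw $a_l$ from $p(a_{l-1},\cdot)$ for $1\le l\le n-2$. Then draw $a_{n-1}$ from $p(a_{n-2},\cdot)\,p(\cdot,a_n)$, which is a probability density by Lemma 3(i).

Given $a_0$ and the earlier states, the density of $(a_1,\dots,a_n)$ is $\prod_{l=1}^n p(a_{l-1},a_l)$. The progressions therefore carry independent copies of the stationary Markov chain with transition density $p$. This law is invariant under a unit shift. Output $\kappa$ of each state. Lemma 3(ii) gives the required inequality, and Lemma 3(iii) gives finiteness. ∎

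**Lemma 3.** *There are a compact group $S$, a function $p\ge0$ on $S\times S$, and a map $\kappa$ from $S$ to a set of $1936$ colors with the following properties. Integrals are with respect to the uniform probability measure.*

(i) *For all $a,c\in S$,*
$$\int p(a,b)\,db=\int p(b,a)\,db=\int p(a,b)\,p(b,c)\,db=1.$$

(ii) *For every $a$, we have $p(a,b)=0$ for almost every $b$ with $\kappa(b)=\kappa(a)$.*

(iii) *The map $\kappa$, and samples from the densities $p(a,\cdot)$ and $p(a,\cdot)\,p(\cdot,c)$, can be computed with a bounded number of affine operations, comparisons and look-ups.*

*Proof.* We need $p=1+N$, where the kernel $N$ has square zero and equals $-1$ near the diagonal. For a finite matrix, the trace forbids this. On a torus, we will write the value $-1$ as a sum of six square-zero kernels, and then separate them with characters of a finite group.

**Six kernels on a torus.** Let
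$$T=\{x\in(\mathbb R/\mathbb Z)^3:x_1+x_2+x_3=0\},$$
with indices read modulo $3$. Put $\psi(u)=\operatorname{sgn}\sin 2\pi u$. For the six indices $\alpha=(j,\pm)$, define
$$Z_\alpha(x,y)=\tfrac12\big[\psi(y_j-x_j)\pm\psi(y_j+x_j)\big]\,\psi(y_{j+1}-x_{j+1}).$$
Then $|Z_\alpha|\le1$. Let $\sigma_\alpha$ be the automorphism of $T$ that negates $x_j$ and fixes $x_{j+1}$. It is a measure-preserving involution. Since $\psi$ is odd,
$$Z_\alpha(\sigma_\alpha x,y)=\pm Z_\alpha(x,y),\qquad Z_\alpha(x,\sigma_\alpha y)=\mp Z_\alpha(x,y).$$
Consequently,
$$y\mapsto Z_\alpha(x,y)\,Z_\alpha(y,z)\quad\text{changes sign under }\sigma_\alpha. \tag{2}$$

With $u=y-x$, the six kernels add up to
$$\sum_\alpha Z_\alpha(x,y)=\psi(u_1)\psi(u_2)+\psi(u_2)\psi(u_3)+\psi(u_3)\psi(u_1). \tag{3}$$
This is always at least $-1$, since $ab+bc+ca$ attains its minimum over $[-1,1]^3$ at a vertex.

Suppose $u_1$ and $u_2$ have representatives in $(-\frac14,\frac14)$. Then $u_3=-u_1-u_2$ lies in $(-\frac12,\frac12)$, where $\psi$ is the ordinary sign. Three nonzero reals with sum zero do not all have the same sign. So (3) equals $-1$ for almost every such $u$.

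**Six kernels on a finite group.** Let $G=(\mathbb Z/11)^2$. Group its twelve lines through the origin into six pairs. Let $\Xi_\alpha$ be the twenty nonzero points on pair $\alpha$, and put
$$R_\alpha(g)=\frac1{20}\sum_{\xi\in\Xi_\alpha}e^{2\pi i\,\xi\cdot g/11}.$$
Then $R_\alpha(0)=1$, and $R_\alpha$ has mean zero. For $h$ uniform on $G$, orthogonality of characters gives
$$\mathbb E_h\,R_\alpha(h-g)\,R_{\alpha'}(g'-h)=\mathbf 1[\alpha=\alpha']\,\frac{R_\alpha(g'-g)}{20}. \tag{4}$$

If $g\ne0$, exactly one line is orthogonal to $g$. Its nonzero points contribute $10$ to the character sum, and those of any other line contribute $-1$. Thus one $R_\alpha(g)$ equals $9/20$ and the other five equal $-1/10$. In particular, $\sum_\alpha|R_\alpha(g)|=19/20$.

**The chain.** Let $S=G\times T$, and define
$$p\big((g,x),(h,y)\big)=1+\sum_\alpha R_\alpha(h-g)\,Z_\alpha(x,y).$$
This is at least $1/20$ when $g\ne h$, and nonnegative by (3) when $g=h$. Its average over either $g$ or $h$ is $1$. By (4),
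$$\mathbb E_h\;p\big((g,x),(h,y)\big)\,p\big((h,y),(g',z)\big)=1+\frac1{20}\sum_\alpha R_\alpha(g'-g)\,Z_\alpha(x,y)\,Z_\alpha(y,z). \tag{5}$$
By (2), the right side integrates to $1$ over $y$. This proves (i).

Represent $x_1$ and $x_2$ in $[0,1)$, and put $\kappa(g,x)=(g,\lfloor4x_1\rfloor,\lfloor4x_2\rfloor)$. If two states have the same color, then $g=h$ and $|u_1|,|u_2|<\frac14$. Hence $p=1-1=0$ outside a null set. This proves (ii).

**Sampling.** To sample from $p((g,x),\cdot)$, draw $y$ uniformly, and then draw $h$ with probability $p((g,x),(h,y))/121$.

For the second density, the marginal of $y$ is (5). It is the average of the six functions $1+F_\alpha(y)$, where
$$F_\alpha(y)=\tfrac3{10}\,R_\alpha(g'-g)\,Z_\alpha(x,y)\,Z_\alpha(y,z).$$
Draw $\alpha$ and $y$ uniformly. Keep $y$ with probability $(1+F_\alpha(y))/2$, and otherwise replace it by $\sigma_\alpha y$. By (2), the result has density $1+F_\alpha$ given $\alpha$. Finally, draw $h$ from its conditional distribution.

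Each $\sigma_\alpha$ is piecewise affine, and all the probabilities used are constant on finitely many polyhedral pieces. This proves (iii). ∎

## 6. The Price of a Wrong Stride

A network with the wrong stride may still approximate the target. Fix a stationary law $\mu$ and a size $w\ge2$. For a generator of stride $t$, average the laws of its size-$w$ windows over the $t^d$ positions modulo $t$. Let $E_t(r)$ be the infimum of the total variation distance between this average and $\mu_w$, over all generators of stride $t$ and radius $r$. They need not be seamless or finite.

**Theorem 3.**

(a) *In every dimension, every stationary $k$-dependent law satisfies*
$$E_t(r)\le E_1(r)\le\Big(\frac{6d(w+2k)}{r}\Big)^2.$$

(b) *Let $d\ge2$ and $s\ge2$. There is a finite seamless generator of stride $s$ and radius $1$ whose law $\mu$ satisfies, for $w=2$ and every $t$ not divisible by $s$,*
$$E_t(r)\ge\frac1{(2r+2t+1)^2}.$$
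*Moreover, on any window of size at least $12r+6t+3$, every generator of stride $t$ and radius $r$ is at total variation distance more than $2/3$ from $\mu$.*

(c) *Let $d=1$, and let $\mu$ be $k$-dependent. If the pattern graph of $\mu_w$ has a closed walk of length $t$, then $E_t(r)=0$ for large $r$. Otherwise there are $c,C>0$ such that, for large $r$,*
$$1/\operatorname{tower}(Cr)\le E_t(r)\le1/\operatorname{tower}(cr).$$

*Proof.* **Upper bound.** A stride-free generator also has stride $t$, so $E_t\le E_1$. Apply Lemma 4 below to the cells of Property 3. Store the randomness for each cell at its center. Store the randomness for each pair of cells at the lexicographically smaller center, using a separate channel for each displacement.

The cells meeting $B(v,k)$ have centers within distance $L+k$ of $v$. Each is determined by the labels within distance $2L$ of its center. We thus obtain a stride-free generator of radius $3L+k$.

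Given the cells, a window has the correct law unless its $k$-neighborhood meets at least three cells. By Property 3, the error is at most $(d(w+2k)/L)^2$. For $r\ge2k+4$, take $L=\lfloor(r-k)/3\rfloor\ge r/6$. For smaller $r$, the claimed bound exceeds one. This proves (a).

**The target in (b).** Work modulo $s^2$, with two output channels. Let $e_1,e_2$ be the first two unit vectors, and define the *flux* at $v$ by
$$\Phi(v)=X^1_v+X^2_{v+e_1}-X^1_{v+e_2}-X^2_v.$$
Let $\bar v_1\in\{0,\dots,s-1\}$ be the residue of $v_1$ modulo $s$, and put
$$a^1_v=-s\,v_2\,\mathbf 1[\bar v_1=s-1],\qquad a^2_v=\bar v_1.$$
This field has period $s$ in each coordinate. Its flux is $1$ when $\bar v_1<s-1$, and it is $-sv_2+s(v_2+1)-(s-1)=1$ otherwise. With independent uniform $\theta_v\in\mathbb Z/s^2$, output
$$X^i_v=a^i_v+\theta_{v+e_i}-\theta_v,\qquad i=1,2.$$

Regard $X^i_v$ as sitting on the edge from $v$ to $v+e_i$. On a rectangle in the first two coordinates, the map from $\theta$ to its differences is a homomorphism onto the fields of zero flux. Indeed, a field of zero flux can be summed along paths to recover $\theta$. Thus $X$ is uniform over the fields of flux one on every such rectangle. Different planar slices are independent. Hence the generator is seamless.

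**Lower bound.** Two consecutive multiples of $t$ are not both divisible by $s$. Choose a multiple $n$ of $t$, not divisible by $s$, with
$$2r+2\le n\le2r+2t+1.$$
Feed a generator of stride $t$ and radius $r$ with noise that is independent on a cube of side $n$ and repeated periodically. The output then has period $n$. Each window of size $2$ has the same law as under independent noise, since it reads a cube of side $2r+2$.

The fluxes over an $n\times n$ planar period sum to zero, because every edge cancels. They cannot all equal $1$, since $s^2$ does not divide $n^2$. So at least a fraction $n^{-2}$ of the fluxes are wrong in every sample. Taking expectations gives $E_t(r)\ge n^{-2}$.

For the last claim of (b), choose $n$ in the same way with $4r+2\le n\le4r+2t+1$, and fix a planar slice through the given window. Cover its period by four squares of side $\lceil n/2\rceil$. One of them contains a wrong flux with probability at least $1/4$. The fluxes in that square read noise in a cube of side at most $n$, so this remains true under independent noise.

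Translates of this square by multiples of $n$ read disjoint noise. A window of size $3n$ contains four of them, together with the pixels their fluxes use. It therefore shows a wrong flux with probability at least $1-(3/4)^4>2/3$. Under $\mu$, that probability is zero.

**One dimension.** The pattern graph of a $k$-dependent law is primitive, so the first claim of (c) follows from Theorem 2. Suppose there is no closed walk of length $t$. On the event in Property 2(b), one of the windows starting at $1,\dots,t$ is then impossible. This gives the lower bound, after adjusting $C$.

For the upper bound we use Corollary 11 of [6]. For every $m$, it gives a shift-equivariant function of independent noise that marks sites of $\mathbb Z$ with gaps in $[m+1,2m+1]$. Whether a site is marked is determined within radius $r$, except with probability at most $1/\operatorname{tower}(c'r)$.

Take $m=w+2k$, start a cell at each marked site, and apply Lemma 4. Every window of size $w$ then has law $\mu_w$. Each output reads only boundedly many marks and nearby fresh noise. Replace it by a fixed letter whenever those marks are not determined within radius $r$. A union bound gives error at most $1/\operatorname{tower}(cr)$ for large $r$. ∎

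The exponent two has a geometric meaning. Lemma 4 repairs the borders between two cells exactly, so errors remain only where three cells meet. The flux example shows that errors of this frequency cannot be avoided.

**Lemma 4.** *Let $\mu$ be $k$-dependent, and fix a partition of $\mathbb Z^d$ into finite cells. There is a random field $X$ that has law $\mu$ on every window whose $k$-neighborhood meets at most two cells. Each $X_v$ depends only on the cells meeting $B(v,k)$, and on independent randomness attached to those cells and their pairs.*

*Proof.* For each cell $C$, put $C^\circ=\{v:B(v,k)\subseteq C\}$. Draw patterns on these interiors independently from $\mu$. For each pair $C,D$ of cells within distance $k$, draw a pattern $X^{CD}$ on $C\cup D$ from $\mu$, conditioned on the values already chosen on $C^\circ\cup D^\circ$. The two interiors are at distance more than $k$, so their joint law is correct. Hence $X^{CD}$ has law $\mu$ on $C\cup D$.

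At an interior site, output the interior value. If $B(v,k)$ meets exactly the two cells $C$ and $D$, output $X^{CD}_v$. Otherwise output a fixed letter. A window whose $k$-neighborhood lies in $C$ is contained in $C^\circ$. If the neighborhood meets exactly $C$ and $D$, the output agrees with $X^{CD}$ on the whole window. ∎

**Corollary 2.** *In every dimension, stride $t$ generates all the stationary laws that stride $s$ generates if and only if $s$ divides $t$.*

*Proof.* If $s$ divides $t$, every generator of stride $s$ also has stride $t$. Otherwise, Theorem 3(b) settles $d\ge2$. For $d=1$, take two directed cycles of lengths $s$ and $st+1$ that share one vertex. Let $A$ be the vertex set, and let $\nu$ be uniform on the edges. This graph is primitive and has a closed walk of length $s$, but none of length $t$. Apply Theorem 2. ∎

## 7. Discussion and Implication

Kong and Lucey interpret stride as parameter sharing, which lowers capacity relative to the reshaped network. Our results concern the comparison with a stride-free network on the original grid. There, stride adds capacity that no width or depth can replace, even when the output law has every translation symmetry. By Theorem 3(b), a stride-free stack of $3\times3$ convolutions needs depth proportional to $N$ to imitate an $N\times N$ image that a stride-two generator produces at radius one.

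The chain of Lemma 3 is exactly stationary after two steps from every initial state. Almost surely, each step either changes $g$ or moves $x_1$ or $x_2$ by at least $1/4$. It therefore answers the question about compact Markov chains in [8].

Real-valued noise is essential in Theorem 2. With finitely many noise values, a seamless output on $\mathbb Z$ is a function of a stationary finite Markov chain, whose state is the noise window together with a uniform phase. If $\Gamma$ has no loop, the successive vertices form a finitely dependent coloring. Schramm proved that no such coloring is a function of a finite Markov chain [7, Proposition 3]. The flux example, in contrast, needs only finitely many noise values.

Our results have limits. They concern representation rather than training, and the hard targets are synthetic. Theorems 1 and 2 match statistics of a chosen size, with a generator that depends on that size. For $d\ge2$, we have not settled whether the generators of Theorem 1 can always be made seamless. Lemma 1 and Corollary 1 give sufficient conditions.

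## 8. A Toy Example

Consider a stationary binary signal in which the gaps between ones are independent and equal to $3$ or $4$ with equal probability. For $w=4$, its pattern graph consists of the two cycles
$$100\to001\to010\to100,\qquad 100\to000\to001\to010\to100.$$
The closed walks have lengths $3,4,6,7,8,\dots$. By Theorem 2, stride three reproduces its statistics exactly and seamlessly, while the larger stride five cannot. The table compares this with three other targets. In the first and third rows, the target is any stationary law whose support is the full set described.

| Target | Strides that match seamlessly | Error at the other strides |
|---|---|---|
| Binary signals with no adjacent ones | all | not applicable |
| Binary signals with gaps $3$ or $4$ | all except $1,2,5$ | $1/\operatorname{tower}(\Theta(r))$ |
| Proper $5$-colorings of $\mathbb Z^2$ | all except $1$ | positive for every generator |
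| Uniform flux one modulo $s^2$ on $\mathbb Z^2$ | multiples of $s$ | $\Theta(r^{-2})$ |

## 9. Conclusion

A convolutional generator can need a grid even when its output distribution has none. For gluing targets, the strides that reproduce all patch statistics are exactly the periods that the target allows on arbitrarily large patches. For signals, each of these strides can be hidden completely. For images produced by a seamless generator, removing the stride costs an error of order $r^{-2}$ in the worst case, and this rate is sharp.

## References

Statement numbers for [6] and [7] follow the arXiv versions.

[1] C. Kong and S. Lucey. Take it in your stride: Do we need striding in CNNs? arXiv:1712.02502, 2017.

[2] A. Odena, V. Dumoulin and C. Olah. Deconvolution and checkerboard artifacts. *Distill*, 2016.

[3] T. Karras et al. Alias-free generative adversarial networks. *NeurIPS*, 2021.

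[4] C. Lu, R. E. Turner, Y. Li and N. Kushman. Interpreting spatially infinite generative models. arXiv:2007.12411, 2020.

[5] A. Najafgholizadeh and M. Afsharchi. Infinite worlds from one example: What local generators must share. arXiv:2611.01048, 2026.

[6] A. E. Holroyd, O. Schramm and D. B. Wilson. Finitary coloring. *Annals of Probability*, 2017. arXiv:1412.2725.

[7] A. E. Holroyd and T. M. Liggett. Finitely dependent coloring. *Forum of Mathematics, Pi*, 2016. arXiv:1403.2448.

[8] A. E. Holroyd, T. Hutchcroft and A. Levy. Mallows permutations and finite dependence. *Annals of Probability*, 2020. arXiv:1706.09526.

[9] M. Flin, L. Li and J. Suomela. Quantum advantage for distributed symmetry breaking. arXiv:2609.26788, 2026.

[10] N. Chandgotia and A. Thorat. Finitely dependent processes on subshifts. arXiv:2605.02226, 2026.

[11] W. Krieger. On the subsystems of topological Markov chains. *Ergodic Theory and Dynamical Systems*, 1982.

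[12] M. Boyle. Lower entropy factors of sofic systems. *Ergodic Theory and Dynamical Systems*, 1983.

[13] C. Pearcy and D. Topping. Sums of small numbers of idempotents. *Michigan Mathematical Journal*, 1967.

[14] G. Calinescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. *SODA*, 2001.

[15] Y. Spinka. Finitely dependent processes are finitary. *Annals of Probability*, 2020.

[16] D. R. Hofstadter. Energy levels and wave functions of Bloch electrons in rational and irrational magnetic fields. *Physical Review B*, 1976.

[17] S. Brandt et al. LCL problems on grids. *PODC*, 2017.
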